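# Pointwise Coverage and Supremum-Norm Rates of Sparse Variational Gaussian Processes with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the pointwise error bars of sparse variational Gaussian process (SVGP) regression are valid in the frequentist sense. The sharp answer was previously known for a Brownian motion prior with eigenvector inducing variables. We treat inducing points and Matérn kernels of any smoothness $\nu$, in any dimension $d$, at interior points of the design region. For an $\alpha$-Hölder regression function, we show that a suitably scaled SVGP attains the minimax supremum-norm rate with the smallest possible order of inducing points. For an undersmoothing prior and well-spread inducing points, the credible intervals are uniformly valid when there are many more than $n^{d/(2\alpha+d)}$ such points. With many fewer, their worst-case coverage tends to zero at the inducing points themselves. We also obtain the exact limiting coverage for dense inducing points, and show that it applies to points trained on the Evidence Lower Bound under a standard stopping rule. These results follow from a decay estimate for the equivalent kernel of Nyström ridge regression.

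## 1 Introduction

Gaussian process (GP) regression returns a prediction together with an error bar at every input. For large data sets, both are commonly computed from the sparse variational approximation of Titsias (2009), which summarizes $n$ observations by the function values at $m$ inducing points. Matérn kernels are a standard choice of prior. It is therefore natural to ask how often the resulting error bar contains the true function value, and how large $m$ must be for it to be trusted.

Most existing theory concerns global measures of error. Burt et al. (2019, 2020) bound the Kullback–Leibler (KL) divergence to the exact posterior through the trace of the Nyström residual. For a fixed Matérn prior and well-spread points, this trace has order $nm^{-2\nu/d}$. The bounds are thus small only when $m\gg n^{d/(2\nu)}$, which exceeds $n$ if $\nu\le d/2$. Nieman et al. (2022) obtain $L^2$ contraction rates, and Nieman et al. (2023) study $L^2$ credible balls for spectral inducing variables. Vakili et al. (2022) construct widened confidence intervals for regression functions in the reproducing kernel Hilbert space (RKHS).

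The closest work is that of Travis and Ray (2023). They characterize pointwise coverage for a rescaled Brownian motion prior on an interval, given sufficiently many eigenvector inducing variables. For the exact posterior, such results are due to Sniekers and van der Vaart (2015) for Brownian motion, and to Yang et al. (2017) under assumptions on the eigenfunctions of the kernel. These analyses use explicit formulas or eigenbases, which are unavailable for a general Matérn kernel with scattered inducing points.

This work answers the question for that setting. We first show that the weight that the SVGP mean at $x$ gives to an observation decays at an integrable rate with its distance from $x$ (Section 3). The length scale of the decay is the larger of the bandwidth of the prior and the spacing of the inducing points. This determines the order of the pointwise bias and variance, and yields minimax supremum-norm rates (Section 4).

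We then characterize coverage (Section 5). For an undersmoothing prior, uniform validity has a threshold at $m\asymp n^{d/(2\alpha+d)}$. Below it, the SVGP is overconfident at its inducing points, although the exact posterior is valid. For dense inducing points, an interval of $\pm\zeta$ posterior standard deviations has limiting coverage
$$2\Phi\Big(\zeta\sqrt{1+d/(2\nu)}\Big)-1 .$$
This limit also holds for inducing points trained on the responses, provided that no single additional point appreciably improves the Evidence Lower Bound (ELBO). For a fixed prior, slightly more than $n^{d/(2\nu+d)}$ points suffice.

The proofs use the identification of the SVGP mean with Nyström ridge regression, and the accompanying decomposition of its covariance (Wild et al., 2021). We write the Nyström problem as a saddle-point problem in the manner of Brezzi (1974), and conjugate it by a weight, as in the method of Combes and Thomas (1973). Equivalent kernels go back to Silverman (1984). The distinction between few and many knots is familiar for penalized splines (Claeskens et al., 2009). Hangelbroek et al. (2011) proved supremum-norm stability of unpenalized $L^2$ projection for kernels of integer Sobolev order on compact manifolds.

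Section 2 introduces the setting, Sections 3 to 5 contain the results, and Section 6 concludes. The longer proofs are collected in the appendix.

### 1.1 Notation

Let $\Omega=[0,1]^d$ and $\Omega_r=[r,1-r]^d$ for a fixed $r\in(0,1/2)$. Cubes are axis-parallel and may contain any part of their boundary. For $t\le1$, let $\mathcal T_t$ be the partition of $\Omega$ into dyadic cubes with side in $[t,2t)$.

Let $P_n$ be the empirical measure of the design points $X_1,\dots,X_n\in\Omega$. Write $\langle f,g\rangle_n=\int fg\,dP_n$, with norm $\|\cdot\|_n$. We use the same notation when an argument is a vector in $\mathbb R^n$. The standard normal distribution function is $\Phi$.

The symbols $\lesssim$, $\asymp$ and $C$ involve constants that depend only on $d$, $r$ and the quantities $\nu,\sigma,\alpha,M,p,\kappa$ introduced below. All statements are for sufficiently large $n$. We use standard facts on Sobolev and Hölder spaces (Triebel, 1983), and the Gaussian inequalities of Anderson, Borell and Dudley (Giné and Nickl, 2016, Chapter 2).

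## 2 Sparse Variational Regression with Matérn Kernels

This section describes the model, expresses the SVGP through its equivalent kernel, and states our assumptions.

### 2.1 Model and Prior

We observe $y_i=f_0(X_i)+\varepsilon_i$ with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. Fix $\nu>0$ and put $s=\nu+d/2$. The function $f_0$ belongs to the ball $\mathcal F$ of radius $M$ in the Hölder space $C^\alpha(\Omega)$, where $0<\alpha<2s$.

Let $H=H^s(\mathbb R^d)$, with norm
$$\|f\|_H^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi .$$
Its reproducing kernel $k_0$ is the Matérn kernel of smoothness $\nu$. The prior is $GP(0,k)$ with $k=\tau^2k_0$, where the deterministic amplitude $\tau$ may depend on $n$. Define the regularization constant $\lambda$ and the *bandwidth* $b$ by
$$\lambda=b^{2s}=\sigma^2/(n\tau^2).$$
The fixed prior $\tau=1$ has $b\asymp n^{-1/(2\nu+d)}$.

### 2.2 The SVGP and its Equivalent Kernel

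Let $Z\subset\Omega$ be a set of $m\ge2$ inducing points. With the usual notation for kernel vectors and matrices, put
$$q(x,x')=k_Z(x)^\top k_{ZZ}^{-1}k_Z(x'),\qquad G_x(x')=n\,k_Z(x)^\top(\sigma^2k_{ZZ}+k_{ZX}k_{XZ})^{-1}k_Z(x').$$
The SVGP posterior $\mathbb Q_Z$ of Titsias (2009) is the GP with mean and covariance
$$\mu_Z(x)=\langle G_x,y\rangle_n,\qquad c_Z(x,x')=k(x,x')-q(x,x')+\frac{\sigma^2}{n}G_x(x').\tag{1}$$
We call $G_x$ the *equivalent kernel*.

These expressions have the following RKHS form (Wild et al., 2021, Section 4). Define
$$V=\operatorname{span}\{k_0(\cdot,z):z\in Z\},\qquad N=V^\perp=\{w\in H:w|_Z=0\},$$
$$a(f,g)=\langle f,g\rangle_n+\lambda\langle f,g\rangle_H .$$
The mean $\mu_Z$ minimizes $\|y-f\|_n^2+\lambda\|f\|_H^2$ over $V$. Correspondingly, $G_x$ is the element of $V$ satisfying
$$a(G_x,g)=g(x)\quad\text{for all }g\in V.\tag{2}$$
Moreover, $k-q=\tau^2r_Z$, where $r_Z$ is the reproducing kernel of $N$. Hence the posterior variance is
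$$v_Z(x)=\tau^2r_Z(x,x)+\frac{\sigma^2}{n}\big(\|G_x\|_n^2+\lambda\|G_x\|_H^2\big),\qquad r_Z(x,x)=\sup_{w\in N,\ \|w\|_H\le1}w(x)^2.\tag{3}$$
The exact posterior is obtained by taking $V=H$ and $N=\{0\}$. We denote its equivalent kernel by $\bar G_x$.

### 2.3 Design and Inducing Points

We regard the design as fixed and assume the following throughout.

**Assumption D.** We have $b\to0$ and $nb^d/\log n\to\infty$. There are a continuous positive density $p$ on $\Omega$ and a sequence $\ell_n=o(b)$ such that $P_n(B)/\int_Bp\to1$ uniformly over cubes $B\subset\Omega$ of side at least $\ell_n$.

Given the conditions on $b$, regular grids satisfy this assumption. So does almost every i.i.d. sample from $p$. To see this, choose $(\log n/n)^{1/d}\ll\ell_n'\ll\ell_n\ll b$, and apply Chernoff's bound and the Borel–Cantelli lemma to the cells of $\mathcal T_{\ell_n'}$.

Define the fill distance, the separation and the *resolution* of $Z$ by
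$$\delta_Z=\sup_{x\in\Omega}\operatorname{dist}(x,Z),\qquad\rho_Z=\min_{z\ne z'}|z-z'|,\qquad h=\max(b,\rho_Z).$$
Fix $\kappa\ge1$. We call $Z$ *admissible* if $\delta_Z\le\kappa h$ and $h\le h_0$, where $h_0$ is a sufficiently small constant. Regular grids are admissible for a suitable $\kappa$. So is every set with $\delta_Z\le\kappa b$, however clustered. We count the exact posterior as admissible, with $h=b$.

The midpoint of a closest pair shows that $\rho_Z\le2\delta_Z$. Thus $\delta_Z\le\kappa b$ implies $h\asymp b$. Covering and packing arguments give, for every admissible $Z$,
$$h^{-d}\asymp\min(m,b^{-d}).\tag{4}$$

## 3 Localization of the Equivalent Kernel

We now show that $G_x$ is concentrated within distance of order $h$ from $x$. Section 3.1 collects local inequalities, and Section 3.2 reformulates (2). Section 3.3 proves the decay and derives the bias and variance.

### 3.1 Sampling Inequalities

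For a cube $B$ of side $t$, let $[f]_B$ be the Sobolev–Slobodeckij seminorm of order $s$ on $B$, and define
$$e_B(f)^2=t^{-d}\|f\|_{L^2(B)}^2+t^{2\nu}[f]_B^2.$$
After $B$ is rescaled to the unit cube, $e_B$ is an equivalent Hilbert norm on $H^s$ of that cube. For cubes with bounded overlap, $\sum_B[f]_B^2\lesssim\|f\|_H^2$.

The next lemma contains inequalities of a type standard in scattered data approximation (Narcowich et al., 2005). Appendix A.1 gives a proof.

**Lemma 1.** *There is a constant $C_0$ for which the following hold.*

1. *For $f\in H$ and a cube $B\subset\Omega$ of side $t$, we have $\sup_B|f|\lesssim e_B(f)$. If $t\ge C_0\ell_n$, then $e_B(f)^2\lesssim t^{-d}\int_Bf^2dP_n+t^{2\nu}[f]_B^2$.*
2. *If $t=\max(\delta_Z,\ell_n)\le1/C_0$, then every $w\in N$ satisfies $\sup_\Omega|w|\lesssim t^\nu\|w\|_H$ and $\|w\|_n+\|w\|_{L^2(\Omega)}\lesssim t^s\|w\|_H$.*
3. *For $x\in\Omega$, we have $r_Z(x,x)\gtrsim\operatorname{dist}(x,Z)^{2\nu}$.*
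4. *If $\rho_Z\ge b$, then $\rho_Z^s\|f\|_H\lesssim\|f\|_n$ for all $f\in V$.*

For the rest of this section, $Z$ is admissible. Put
$$J(f,g)=h^{2s}\langle f,g\rangle_H,\qquad\|f\|_*^2=\|f\|_{L^2(\Omega)}^2+J(f,f).$$
Summation over $\mathcal T_h$ and part 1 give, for all $f\in H$,
$$h^d\sum_{B\in\mathcal T_h}e_B(f)^2\lesssim\|f\|_*^2\asymp\|f\|_n^2+J(f,f).\tag{5}$$
In particular, $\sup_\Omega|f|\lesssim h^{-d/2}\|f\|_*$. Since $\lambda\le h^{2s}$, the form $a$ is bounded with respect to $\|\cdot\|_*$. Using part 4 when $h>b$, and part 2, we also obtain
$$a(f,f)\asymp\|f\|_*^2\quad(f\in V),\qquad J(w,w)\asymp\|w\|_*^2\quad(w\in N).\tag{6}$$

### 3.2 A Saddle-Point Formulation

To prove decay, one would like to test (2) against $G_x$ times a growing weight. This is not allowed, because multiplication does not preserve $V$. It does preserve $H$ and $N$, so we rewrite (2) using only these two spaces.

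Equip $H\times N$ with the norm $\|(f,u)\|_*^2=\|f\|_*^2+\|u\|_*^2$ and the symmetric form
$$\mathcal A\big((f,u),(g,w)\big)=a(f,g)+J(u,g)+J(f,w).$$
Define $U_x\in N$ by $J(U_x,w)=w(x)-a(G_x,w)$ for all $w\in N$. By (2) and the orthogonality of $V$ and $N$,
$$\mathcal A\big((G_x,U_x),(g,w)\big)=a(G_x,g)+J(U_x,g)=g(x)\quad\text{for all }(g,w)\in H\times N.\tag{7}$$

**Lemma 2.** *For every $\Psi\in H\times N$, we have $\|\Psi\|_*\lesssim\sup\{\mathcal A(\Psi,\Theta):\Theta\in H\times N,\ \|\Theta\|_*\le1\}$.*

**Proof.** Let $S$ be the supremum. Write $\Psi=(f,u)$ and $f=f_V+f_N$, with $f_V\in V$ and $f_N\in N$. We use (6) three times.

Testing with $(0,f_N)$ gives $J(f_N,f_N)\le S\|f_N\|_*$, so $\|f_N\|_*\lesssim S$. Testing with $(f_V,0)$ gives $a(f_V,f_V)\le(S+C\|f_N\|_*)\|f_V\|_*$, so $\|f_V\|_*\lesssim S$. Testing with $(u,0)$ gives $J(u,u)\le(S+C\|f\|_*)\|u\|_*$, so $\|u\|_*\lesssim S$. ∎

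### 3.3 Decay, Bias and Variance

Fix a smooth nondecreasing function $\chi$ that equals the identity on $[0,r^2/16]$ and is constant on $[r^2/4,\infty)$. For $x\in\Omega_r$ and $1\le L\le1/h$, define
$$\omega(x')=\Big(1+\frac{\chi(|x'-x|^2)}{(Lh)^2}\Big)^{\beta/2},\qquad\beta=\nu+d.$$
Then $\omega(x)=1$. Outside the ball of radius $r/2$ around $x$, the weight equals a constant $\omega_\infty\asymp(Lh)^{-\beta}$.

The following lemma, proved in Appendix A.2, shows that this weight almost commutes with $J$. Its proof has to account for two facts: $J$ is nonlocal when $s$ is not an integer, and there are no data outside $\Omega$.

**Lemma 3.** *For all $f,g\in H$, we have $|J(\omega f,\omega^{-1}g)-J(f,g)|\lesssim L^{-1/2}\|f\|_*\|g\|_*$.*

We can now state the main technical result.

**Theorem 4.** *For admissible $Z$, $x\in\Omega_r$ and $B\in\mathcal T_h$,*
$$e_B(G_x)+e_B(U_x)\lesssim h^{-d}\Big(1+\frac{\operatorname{dist}(x,B)}h\Big)^{-\nu-d}.\tag{8}$$
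*In addition, $\|G_x\|_{L^2(\mathbb R^d\setminus\Omega)}+\|U_x\|_{L^2(\mathbb R^d\setminus\Omega)}\lesssim1$.*

**Proof.** Multiplication by $\omega$ is a bijection of both $H$ and $N$. Let $\Psi=(\omega G_x,\omega U_x)$ and $\Theta=(g,w)\in H\times N$. The weights $\omega$ and $\omega^{-1}$ cancel exactly in $\langle\cdot,\cdot\rangle_n$. Every other term of $\mathcal A$ is $J$ times a factor of at most one. Lemma 3 therefore gives
$$\mathcal A(\Psi,\Theta)\le\mathcal A(\omega^{-1}\Psi,\omega\Theta)+CL^{-1/2}\|\Psi\|_*\|\Theta\|_* .$$
By (7), the first term on the right is $g(x)$, which is at most $Ch^{-d/2}\|\Theta\|_*$. Lemma 2 now yields
$$\|\Psi\|_*\le Ch^{-d/2}+CL^{-1/2}\|\Psi\|_* .$$
Fix $L$ so that $CL^{-1/2}\le1/2$, and take $h_0\le1/L$. Then $\|\Psi\|_*\lesssim h^{-d/2}$.

By (5), $e_B(\omega G_x)+e_B(\omega U_x)\lesssim h^{-d}$. On $B$, the function $\omega^{-1}$ and its rescaled derivatives $h^{|l|}\partial^l\omega^{-1}$ are $O((1+\operatorname{dist}(x,B)/h)^{-\beta})$. This proves (8). Finally,
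$$\|G_x\|_{L^2(\mathbb R^d\setminus\Omega)}\le\omega_\infty^{-1}\|\omega G_x\|_H\lesssim h^{\beta-s-d/2}=1,$$
and the same holds for $U_x$. ∎

Since the exponent in (8) exceeds $d$, we have
$$h^d\sum_{B\in\mathcal T_h}\big(e_B(G_x)+e_B(U_x)\big)\lesssim1.\tag{9}$$
These estimates determine the order of the bias and variance at every interior point, as shown in Appendix A.3.

**Proposition 5.** *For admissible $Z$ and $x\in\Omega_r$,*
$$\sup_{f_0\in\mathcal F}|\langle G_x,f_0\rangle_n-f_0(x)|\asymp h^\alpha,\qquad\|G_x\|_n^2\asymp G_x(x)\asymp h^{-d}.$$
*Consequently, $v_Z(x)\asymp\tau^2r_Z(x,x)+1/(nh^d)$.*

## 4 Convergence in the Supremum Norm

We first apply the localization to estimation. The following bound holds simultaneously for all admissible sets, so the inducing points may depend on the responses. Appendix A.4 contains the proof. Put
$$\epsilon_n(h)=h^\alpha+\sqrt{\log n/(nh^d)}.$$

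**Theorem 6.** *Let $f_0\in\mathcal F$. With probability at least $1-C/n$, every admissible $Z$ satisfies*
$$\sup_{\Omega_r}|\mu_Z-f_0|\lesssim\epsilon_n(h).$$
*On the same event, every $Z$ with $\delta_Z\le\kappa b$ satisfies $\mathbb Q_Z\big(F:\sup_{\Omega_r}|F-f_0|>C\epsilon_n(b)\big)\le1/n$.*

**Corollary 7.** *Let $b=(\log n/n)^{1/(2\alpha+d)}$. With a grid of $m\asymp(n/\log n)^{d/(2\alpha+d)}$ inducing points, the SVGP mean and posterior converge uniformly on $\Omega_r$ at the rate $(\log n/n)^{\alpha/(2\alpha+d)}$. If $Z$ does not depend on $y$, the mean cannot attain this rate over $\mathcal F$ with $m$ of smaller order.*

**Proof.** The first claim follows from Theorem 6. For the second, take $m+1$ points $t_j\in\Omega_r$ with separation of order $m^{-1/d}$. Since $\dim V=m$, there is a vector $c$ with $\sum_j|c_j|=1$ and $\sum_jc_jg(t_j)=0$ for all $g\in V$. A sum of disjoint bumps with the signs of the $c_j$ gives an $f_0\in\mathcal F$ with $\sum_jc_jf_0(t_j)\gtrsim m^{-\alpha/d}$. As $\mu_Z\in V$, its uniform error is at least of this order. ∎

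The rate in Corollary 7 is minimax optimal, including the logarithm (Stone, 1982).

## 5 Coverage of Credible Intervals

Fix $\gamma\in(0,1)$ and $\zeta=\Phi^{-1}(1-\gamma/2)$. The coverage of the level $1-\gamma$ credible interval at $x$ is
$$\mathsf C_n(x,f_0)=\mathbb P_{f_0}\Big(|\mu_Z(x)-f_0(x)|\le\zeta\sqrt{v_Z(x)}\Big).$$
Section 5.1 treats inducing points that depend only on the design. Section 5.2 treats dense inducing points chosen in any way, and Section 5.3 connects density to the ELBO.

### 5.1 A Threshold for Validity

**Theorem 8.** *Let $Z$ be admissible and not depend on $y$, with $h\to0$. Let $x\in\Omega_r$, possibly varying with $n$, and put $R_n=h^\alpha/\sqrt{v_Z(x)}$.*

1. *If $R_n\to0$, then $\liminf_n\inf_{f_0\in\mathcal F}\mathsf C_n(x,f_0)\ge1-\gamma$.*
2. *If $R_n\to\infty$, then $\inf_{f_0\in\mathcal F}\mathsf C_n(x,f_0)\to0$.*
3. *Suppose $R_n\to0$ and $h/b\to\infty$. Uniformly over $\mathcal F$, the coverage tends to $1-\gamma$ if $x\in Z$, and to $1$ if $\operatorname{dist}(x,Z)\gtrsim h$.*

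**Proof.** The variable $(\mu_Z(x)-f_0(x))/\sqrt{v_Z(x)}$ is Gaussian, with variance
$$\vartheta^2=\frac{\sigma^2\|G_x\|_n^2}{nv_Z(x)}.$$
By (3), $\vartheta\le1$. By Proposition 5, the supremum over $\mathcal F$ of its absolute mean has order $R_n$. This proves parts 1 and 2.

In part 3 we have $h=\rho_Z$, so Lemma 1(4) gives $\lambda\|G_x\|_H^2\lesssim(b/h)^{2s}\|G_x\|_n^2$. If $x\in Z$, then $r_Z(x,x)=0$, and (3) gives $\vartheta\to1$. If $\operatorname{dist}(x,Z)\gtrsim h$, then Lemma 1(3) gives $v_Z(x)\gtrsim\tau^2h^{2\nu}$. In that case $\vartheta^2\lesssim(b/h)^{2s}\to0$. ∎

This yields a criterion in terms of $m$, which also covers simultaneous bands. Let $\varrho_n$ be the $(1-\gamma)$-quantile of $\sup_{\Omega_r}|F-\mu_Z|$ for $F\sim\mathbb Q_Z$.

**Corollary 9.** *Let $Z$ be as in Theorem 8, and put $D_n=\min(m,b^{-d})/n^{d/(2\alpha+d)}$.*

1. *If $D_n\to\infty$, the intervals have asymptotic coverage at least $1-\gamma$, uniformly over $\Omega_r$ and $\mathcal F$. For every fixed $c>1$, the band $\mu_Z\pm c\varrho_n$ has asymptotic simultaneous coverage at least $1-\gamma$ on $\Omega_r$, uniformly over $\mathcal F$.*
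2. *If $D_n\to0$, the worst-case coverage tends to zero at every inducing point in $\Omega_r$.*

**Proof.** Proposition 5 gives $R_n^2\lesssim nh^{2\alpha+d}$ everywhere on $\Omega_r$, and $R_n^2\asymp nh^{2\alpha+d}$ at inducing points. The claims about intervals follow from (4) and Theorem 8.

For the band, the process $x\mapsto\langle G_x,\varepsilon\rangle_n$ has covariance $\sigma^2\langle G_x,G_{x'}\rangle_n/n$. Since $G_x(x')=a(G_x,G_{x'})$, this covariance is dominated by $c_Z$ in the positive semidefinite order. By Anderson's inequality, the process is bounded by $\varrho_n$ on $\Omega_r$ with probability at least $1-\gamma$. The bias is $o(\varrho_n)$, because $\varrho_n\ge\zeta\sqrt{v_Z(x)}$ for every $x\in\Omega_r$. ∎

To interpret these results, take $\tau=1$ and $\alpha>\nu$, so that the exact posterior has valid intervals. Take a grid with $1\ll m\ll n^{d/(2\alpha+d)}$. Between the inducing points, the term $\tau^2r_Z$ in (3) absorbs the approximation bias, and the coverage tends to one. At the inducing points, this term vanishes while the bias remains, and the worst-case coverage tends to zero.

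### 5.2 Exact Limit for Dense Inducing Points

When the fill distance is small compared with the bandwidth, the coverage has a limit that depends on neither $Z$ nor the design density. Appendix A.5 contains the proof.

**Theorem 10.** *Suppose $nb^{2\alpha+d}\to0$. Let $Z$ be any measurable function of the data with $\delta_Z\le\delta_n$, for a deterministic sequence $\delta_n=o(b)$. Then, uniformly over $x\in\Omega_r$ and $f_0\in\mathcal F$,*
$$\mathsf C_n(x,f_0)\to2\Phi\Big(\zeta\sqrt{1+d/(2\nu)}\Big)-1.$$
*The same limit holds for the exact posterior.*

For a grid, the condition on $Z$ is $mb^d\to\infty$, however slowly. For $\nu=1/2$ and $d=1$, the factor $\sqrt2$ agrees with the Brownian motion results of Sniekers and van der Vaart (2015) and Travis and Ray (2023). For $\nu=3/2$ and $d=2$, a nominal 95% interval has limiting coverage of about 98.9%.

### 5.3 Inducing Points Trained on the ELBO

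Inducing points are usually trained by increasing the ELBO
$$\mathcal L(Z)=\log\mathcal N(y\mid0,q_{XX}+\sigma^2I_n)-\frac1{2\sigma^2}\operatorname{tr}(k_{XX}-q_{XX}).\tag{10}$$
A common rule is to add points until the ELBO stops improving. Burt et al. (2019) point out that this does not ensure a small KL divergence. We show that it does ensure the density needed above.

Call $Z$ *$\eta$-saturated* if $\mathcal L(Z\cup\{X_i\})\le\mathcal L(Z)+\eta$ for every $i$. The next theorem is proved in Appendix A.6.

**Theorem 11.** *Let $0<\eta\le1$.*

1. *For every $y$, every $\eta$-saturated set satisfies $\delta_Z\lesssim\ell_n+b\,\eta^{1/(4s)}$.*
2. *Suppose $\alpha<s$. Start from a set $Z_0$ with $\delta_{Z_0}\le\kappa b$ that does not depend on $y$. Consider any procedure that moves points within $\Omega$ without decreasing $\mathcal L$, and adds a point only when this raises $\mathcal L$ by more than $\eta$. Its expected number of additions is $O((b^{-d}+nb^{2\alpha})/\eta)$.*

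For example, let $\tau=1$, and let $f_0$ be Hölder of any order above $\nu$, so that we may take $\alpha\in(\nu,s)$. Start from a grid of spacing $b$ and train until the set is $\eta_n$-saturated, where $\eta_n\to0$ arbitrarily slowly. The expected number of inducing points is $O(n^{d/(2\nu+d)}/\eta_n)$, and the conclusions of Theorems 6 and 10 hold for the trained SVGP.

## 6 Conclusions

We have determined the order of the pointwise bias and variance of the SVGP with Matérn kernels and admissible inducing points. This gave minimax supremum-norm rates, a threshold for the validity of credible intervals, and their limiting coverage, including for inducing points trained on the ELBO. The results concern interior points and deterministic hyperparameters. We have not treated the boundary of the design region, or coverage when the amplitude and noise variance are estimated.

## Appendix A. Proofs

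Throughout, $\varphi:\mathbb R^d\to[0,1]$ is smooth, satisfies $\varphi(0)=1$, and is supported in the open ball of radius $1/2$.

### A.1 Proof of Lemma 1

*Part 1.* Since $s>d/2$, the space $H^s$ of the unit cube embeds in the Hölder space of order $\nu'=\min(\nu,1)/2$. This gives $\sup_B|f|\lesssim e_B(f)$.

Split $B$ into $K^d$ congruent subcubes. On each, $f$ oscillates by at most $CK^{-\nu'}e_B(f)$. If $t/K\ge\ell_n$, each subcube has $P_n$-mass comparable to its volume. Thus
$$t^{-d}\|f\|_{L^2(B)}^2\le Ct^{-d}\int_Bf^2dP_n+CK^{-2\nu'}e_B(f)^2,\tag{11}$$
with $C$ independent of $K$. Fix $K$ with $CK^{-2\nu'}\le1/2$ and put $C_0=2K$. Add $t^{2\nu}[f]_B^2$ to both sides and absorb the last term of (11).

*Part 2.* If the side of $B\subset\Omega$ is at least $C_0\delta_Z$, every closed subcube contains a point of $Z$. For $w\in N$, inequality (11) then holds without the integral. With $t$ as in part 2, we obtain $e_B(w)\lesssim t^\nu[w]_B$ for $B\in\mathcal T_{C_0t}$. The supremum bound follows. Summing over these cubes, with $P_n(B)\lesssim t^d$, gives the other bound.

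*Part 3.* For finitely many points $z$ separated by at least $t\le\sqrt d$,
$$\Big\|\sum_zc_z\,\varphi\big((\cdot-z)/t\big)\Big\|_H^2\lesssim t^{-2\nu}\sum_zc_z^2.\tag{12}$$
Indeed, the supports are disjoint, so the squared $H^j$ norm is $O(t^{d-2j}\sum_z c_z^2)$ for $j=0$ and $j=\lceil s\rceil$. Interpolation gives (12). With $t=\operatorname{dist}(x,Z)>0$, the function $\varphi((\cdot-x)/t)$ lies in $N$. Insert it in (3).

*Part 4.* An element $f\in V$ has the smallest norm among functions with the same values on $Z$. Hence (12) gives $\rho_Z^{2\nu}\|f\|_H^2\lesssim\sum_zf(z)^2$.

For a small constant $\theta$, choose disjoint cubes in $\Omega$ of side $\theta\rho_Z$, one containing each $z$. Since $\ell_n=o(b)$, part 1 applies and gives
$$\sum_zf(z)^2\le C(\theta\rho_Z)^{-d}\|f\|_n^2+C(\theta\rho_Z)^{2\nu}\|f\|_H^2,$$
with $C$ independent of $\theta$. Taking $\theta$ small absorbs the last term. ∎

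### A.2 Proof of Lemma 3

Constants in this proof do not depend on $L$.

*Properties of the weight.* Put $\psi(x')=\chi(|x'-x|^2)$ and $W=1+\psi/(Lh)^2$. The derivatives of $\psi$ are bounded, and $|\nabla\psi|\lesssim\sqrt\psi$. Since $Lh\le1$, it follows that $|\partial^lW|\lesssim(Lh)^{-|l|}W$ for each multi-index $l$. Also, $\sqrt W\ge1$ is Lipschitz with constant $C/(Lh)$. Therefore
$$|\partial^l\omega^{\pm1}|\lesssim(Lh)^{-|l|}\omega^{\pm1},\qquad\frac{\omega(x')}{\omega(x'')}\le\Big(1+\frac{C|x'-x''|}{Lh}\Big)^\beta.\tag{13}$$

*Approximate locality of $J$.* Take a smooth partition of unity $\pi_i=\pi(\cdot/h-i)$, $i\in\mathbb Z^d$, with $\pi$ compactly supported in $(-1,1)^d$. Put $B_i=hi+[-h,h]^d$, $e_i=e_{B_i}$ and $t_{ij}=1+|i-j|$. For smooth $\phi$, let
$$|\phi|_i=\max_{|l|\le\lceil s\rceil}\sup_{B_i}h^{|l|}|\partial^l\phi|.$$
We claim that
$$|J(\phi\pi_if,\phi'\pi_jg)|\lesssim h^d\,t_{ij}^{-d-2s}\,|\phi|_i\,|\phi'|_j\,e_i(f)\,e_j(g).\tag{14}$$

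Rescaling by $h$ and using $(h^2+|\xi|^2)^s\le(1+|\xi|^2)^s$ gives
$$J(\phi\pi_if,\phi\pi_if)\lesssim h^d|\phi|_i^2e_i(f)^2.$$
The Cauchy–Schwarz inequality then proves (14) for $|i-j|_\infty\le3$.

For the other pairs, the supports are at distance of order $ht_{ij}$. Away from the origin, the inverse Fourier transform of the symbol $(1+|\xi|^2)^s$ is a function bounded by $C|\cdot|^{-d-2s}$ (Stein, 1993, Chapter VI, §4). Moreover, $\|\phi\pi_if\|_{L^1}\lesssim h^d|\phi|_ie_i(f)$. These bounds and the factor $h^{2s}$ in $J$ give (14).

*Decomposition.* Write
$$J(\omega f,\omega^{-1}g)-J(f,g)=\sum_{i,j}T_{ij},\qquad T_{ij}=J(\omega\pi_if,\omega^{-1}\pi_jg)-J(\pi_if,\pi_jg).$$
This is legitimate because $\sum_{|i|_\infty\le R}\pi_if\to f$ in $H$, and the bounds below give absolute convergence.

Let $\omega_i=\omega(hi)$. By (13), $|\omega/\omega_i-1|_i$ and $|\omega_j/\omega-1|_j$ are $O(1/L)$. Hence (14) yields
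$$|T_{ij}|\lesssim h^dM_{ij}\,e_i(f)e_j(g),\qquad M_{ij}=t_{ij}^{-d-2s}\Big(\Big|\frac{\omega_i}{\omega_j}-1\Big|+\frac{\omega_i}{L\omega_j}\Big).$$
Let $I=\{i:B_i\subset\Omega\}$. Bounded overlap gives
$$h^d\sum_{i\in I}e_i(f)^2\lesssim\|f\|_*^2,\qquad h^d\sum_{i\in\mathbb Z^d}e_i(f)^2\lesssim\|f\|_H^2\le h^{-2s}\|f\|_*^2.\tag{15}$$

*Pairs in $I\times I$.* By (13) and $\beta>1$,
$$M_{ij}\lesssim L^{-1}t_{ij}^{\beta-d-2s}=L^{-1}t_{ij}^{-d-\nu}.$$
The row and column sums are $O(1/L)$. By Schur's test and (15), these pairs contribute $O(L^{-1}\|f\|_*\|g\|_*)$.

*Remaining pairs.* Let $I_0$ index the cubes that meet the ball of radius $r/2$ around $x$. For small $h_0$, we have $I_0\subset I$, and $t_{ij}\gtrsim1/h$ whenever $i\notin I$ and $j\in I_0$.

If neither index lies in $I_0$, then $\omega=\omega_\infty$ on both cubes, so $T_{ij}=0$. It remains to consider $T_{ij}$ and $T_{ji}$ for $i\notin I$ and $j\in I_0$. For these indices,
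$$M_{ij}+M_{ji}\lesssim t_{ij}^{-d-2s}\,\omega_\infty/\omega_j.$$
We also have $\sum_{j\in I_0}\omega_j^{-2}\lesssim\sum_j(1+|j-x/h|/L)^{-2\beta}\lesssim L^d$. Since $2\beta=2s+d$, it follows that
$$\sum_{i\notin I,\ j\in I_0}(M_{ij}+M_{ji})^2\lesssim h^{d+4s}(Lh)^{-2\beta}L^d=h^{2s}L^{-2s}.$$
Apply the Cauchy–Schwarz inequality, using the first bound in (15) for the index in $I_0$ and the second for the index outside $I$. These pairs contribute $O(L^{-s}\|f\|_*\|g\|_*)$. Since $s>1/2$, the lemma follows. ∎

### A.3 Proof of Proposition 5

*Upper bound on the bias.* Extend $f_0$ to a function supported in $[-1,2]^d$ with Hölder norm $O(1)$. Its Littlewood–Paley block at frequency $2^j$ has $L^\infty$ and $L^2$ norms $O(2^{-j\alpha})$. Let $f_h$ be the sum of the blocks with $2^j\le1/h$, and put $u=(1-\Delta)^sf_h$. Since $\alpha<2s$, summing geometric series gives
$$\|f_0-f_h\|_\infty\lesssim h^\alpha,\qquad\|u\|_\infty+\|u\|_{L^2}\lesssim h^{\alpha-2s}.\tag{16}$$
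If $\alpha<s$, we likewise have $\|f_h\|_H\lesssim h^{\alpha-s}$.

Taking $g=f_h$ in (7) gives
$$\langle G_x,f_0\rangle_n-f_0(x)=\langle G_x,f_0-f_h\rangle_n+(f_h-f_0)(x)-\int_{\mathbb R^d}u\,(\lambda G_x+h^{2s}U_x).$$
By (9), both $\int|G_x|\,dP_n$ and $\int_\Omega(|G_x|+|U_x|)$ are $O(1)$. Outside $\Omega$, use the $L^2$ bounds in Theorem 4 and (16). Every term is then $O(h^\alpha)$.

*Lower bound on the bias.* For a small constant $c$ and any $\theta\le1$, the function
$$f_0=c(\theta h)^\alpha\varphi\big((\cdot-x)/(\theta h)\big)$$
belongs to $\mathcal F$. By (8) and Assumption D, $|\langle G_x,f_0\rangle_n|\le C\theta^df_0(x)$. For a small constant $\theta$, the absolute bias is at least $f_0(x)/2\gtrsim h^\alpha$.

*Variance.* By (2) and (8), $\|G_x\|_n^2\le G_x(x)\lesssim h^{-d}$. The bias bound for a constant function gives $\langle G_x,1\rangle_n\ge1/2$ when $h_0$ is small.

By (8), design points farther than $Th$ from $x$ contribute at most $CT^{-\nu}$ to this inner product. Fix $T$ so that this is at most $1/4$. The Cauchy–Schwarz inequality on the remaining points gives $1/4\lesssim h^{d/2}\|G_x\|_n$. The claim about $v_Z$ follows from (1). ∎

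### A.4 Proof of Theorem 6

For a dyadic cube $B$ of side $t\ge b$, define
$$\xi_B=\sup_{e_B(g)\le1}\Big|\frac1n\sum_{X_i\in B}\varepsilon_ig(X_i)\Big|.$$
This is the norm of a centered Gaussian vector in the Hilbert space $(H^s(B),e_B)$. Point evaluations on that space have norm $O(1)$, so
$$\mathbb E\,\xi_B^2\lesssim P_n(B)/n\lesssim t^d/n.\tag{17}$$
There are $O(n)$ such cubes. By Borell's inequality, with probability at least $1-C/n$ all of them satisfy $\xi_B\lesssim\sqrt{t^d\log n/n}$. On this event, (9) gives
$$|\langle G_x,\varepsilon\rangle_n|\le\sum_{B\in\mathcal T_h}\xi_B\,e_B(G_x)\lesssim\sqrt{\log n/(nh^d)}$$
for all admissible $Z$ and all $x\in\Omega_r$. Adding the bias bound of Proposition 5 proves the first claim.

Now suppose $\delta_Z\le\kappa b$, so that $h\asymp b$. Lemma 1(2) and Proposition 5 give $v_Z\lesssim\varsigma^2:=1/(nb^d)$ on $\Omega_r$. The covariance $c_Z$ is dominated by $k$. Hence the increments of $F-\mu_Z$ have standard deviation $O(\tau|x-x'|^{\nu'})$, with $\nu'=\min(\nu,1)/2$.

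The ratio $\tau/\varsigma\asymp b^{-\nu}$ is at most polynomial in $n$. Dudley's bound therefore gives $\mathbb E_{\mathbb Q_Z}\sup_{\Omega_r}|F-\mu_Z|\lesssim\varsigma\sqrt{\log n}$. Borell's inequality and the first claim complete the proof. ∎

### A.5 Proof of Theorem 10

Here $Z$ is admissible with $h=b$. Put $t=\max(\delta_n,\ell_n)=o(b)$. We omit the subscript $x$ from the equivalent kernels.

*Comparison with the exact posterior.* By (2), $G$ is the $a$-orthogonal projection of $\bar G$ onto $V$. Let $w$ be the $H$-orthogonal projection of $\bar G$ onto $N$. By Lemma 1(2) and $\|\bar G\|_n\lesssim b^{-d/2}$,
$$\lambda\|w\|_H^2=\lambda\langle\bar G,w\rangle_H=w(x)-\langle\bar G,w\rangle_n\lesssim t^\nu\|w\|_H.$$
Since $\bar G-w\in V$, we obtain
$$\bar G(x)-G(x)=a(\bar G-G,\bar G-G)\le a(w,w)\lesssim\lambda\|w\|_H^2\lesssim(t/b)^{2\nu}b^{-d}.\tag{18}$$
Also, $\tau^2r_Z(x,x)\lesssim(t/b)^{2\nu}/(nb^d)$. Thus, uniformly in $Z$ and $x$,
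$$v_Z(x)=(1+o(1))\,\sigma^2\bar G(x)/n.$$

By (5), (18) and Theorem 4, every $B\in\mathcal T_b$ satisfies $e_B(G-\bar G)\lesssim b^{-d}c_B$, where
$$c_B=\min\big\{(t/b)^\nu,\ (1+\operatorname{dist}(x,B)/b)^{-\nu-d}\big\}.$$
The numbers $c_B$ do not depend on $Z$, and $\sum_Bc_B\to0$ uniformly in $x$. Hence (17) gives
$$\mathbb E|\langle G-\bar G,\varepsilon\rangle_n|\lesssim b^{-d}\sum_Bc_B\,\mathbb E\,\xi_B=o\big((nb^d)^{-1/2}\big),$$
even when $Z$ depends on $y$. The bias is $O(b^\alpha)=o((nb^d)^{-1/2})$ for every such $Z$.

Consequently, $(\mu_Z(x)-f_0(x))/\sqrt{v_Z(x)}$ differs by a uniform $o_P(1)$ term from a centered Gaussian variable with variance $\|\bar G\|_n^2/\bar G(x)$. It remains to find the limit of this ratio.

*The limiting variance.* By compactness of $\Omega_r$, it suffices to consider points $x$ that converge to some $x_\infty$ as $n\to\infty$. Put $p_\infty=p(x_\infty)$ and $\Gamma_n(u)=b^d\bar G(x+bu)$. Theorem 4 bounds $\Gamma_n$ in $L^2(\mathbb R^d)$. Moreover,
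$$(2\pi)^{-d}\int(b^2+|\xi|^2)^s|\hat\Gamma_n|^2\,d\xi=b^d\lambda\|\bar G\|_H^2\le b^d\bar G(x)\lesssim1.$$
Thus $\Gamma_n$ is bounded in $H$. Every subsequence has a further subsequence that converges weakly in $H$, and locally uniformly, to some $\Gamma$.

By Assumption D, the measures $\Lambda_n(E)=b^{-d}P_n(x+bE)$ converge vaguely to $p_\infty$ times Lebesgue measure. For smooth compactly supported $\phi$, take $g=\phi((\cdot-x)/b)$ in $a(\bar G,g)=g(x)$. This gives
$$\int\Gamma_n\phi\,d\Lambda_n+(2\pi)^{-d}\int(b^2+|\xi|^2)^s\,\hat\Gamma_n\overline{\hat\phi}\,d\xi=\phi(0).$$
Passing to the limit shows that $\hat\Gamma(\xi)=(p_\infty+|\xi|^{2s})^{-1}$. The limit is unique, so the whole sequence converges.

By (8), the tails of $\int\Gamma_n^2\,d\Lambda_n$ are uniformly small. Therefore
$$\frac{\|\bar G\|_n^2}{\bar G(x)}=\frac{\int\Gamma_n^2\,d\Lambda_n}{\Gamma_n(0)}\to\frac{p_\infty\int(p_\infty+|\xi|^{2s})^{-2}d\xi}{\int(p_\infty+|\xi|^{2s})^{-1}d\xi}.$$
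By scaling, the denominator is proportional to $p_\infty^{d/(2s)-1}$. Differentiating it in $p_\infty$ shows that the ratio is $1-d/(2s)=2\nu/(2\nu+d)$. This gives the stated coverage. ∎

### A.6 Proof of Theorem 11

*Part 1.* Every cube of side $\ell_n$ in $\Omega$ contains a design point. Hence some design point $z$ has $\rho:=\operatorname{dist}(z,Z)\ge\delta_Z-\sqrt d\,\ell_n$. We may assume that $\rho/\ell_n$ exceeds a large constant, since otherwise the claim already holds.

Let $u=r_Z(\cdot,z)/\sqrt{r_Z(z,z)}$, so that $\|u\|_H=1$. Apply Lemma 1(3), and then Lemma 1(1) on a cube of side $\theta\rho$ containing $z$:
$$\rho^{2\nu}\lesssim u(z)^2\lesssim(\theta\rho)^{-d}\|u\|_n^2+(\theta\rho)^{2\nu}.$$
Taking $\theta$ to be a small constant gives $\|u\|_n^2\gtrsim\rho^{2s}$.

Adding $z$ to $Z$ increases $q_{XX}$ by $\tau^2u_Xu_X^\top$, where $u_X=(u(X_i))_{i\le n}$. Put
$$T=\tau^2|u_X|^2/\sigma^2=\|u\|_n^2/\lambda\gtrsim(\rho/b)^{2s}.$$
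We use the rank-one update calculation of Bauer et al. (2016). In (10), the trace term improves by $T/2$, and the quadratic term does not worsen. The log-determinant term worsens by at most $\frac12\log(1+T)$. Saturation therefore implies $T-\log(1+T)\le2\eta$. Since $\eta\le1$, this gives $T\lesssim\sqrt\eta$, and so $\rho\lesssim b\,\eta^{1/(4s)}$.

*Part 2.* The ELBO never exceeds the log marginal likelihood. The number of additions is thus at most $\mathcal K/\eta$, where
$$\mathcal K=\log\mathcal N(y\mid0,k_{XX}+\sigma^2I_n)-\mathcal L(Z_0).$$
For the set $Z_0$, put $\tilde K=k_{XX}+\sigma^2I_n$, $\tilde Q=q_{XX}+\sigma^2I_n$ and $\mathsf t=\operatorname{tr}(k_{XX}-q_{XX})/\sigma^2$. As in Burt et al. (2020), the inequality $\tilde Q\preceq\tilde K$ gives
$$2\mathcal K\le y^\top(\tilde Q^{-1}-\tilde K^{-1})y+\mathsf t.$$
The noise contributes $\sigma^2\operatorname{tr}(\tilde Q^{-1}(\tilde K-\tilde Q)\tilde K^{-1})\le\mathsf t$ to the expectation of the quadratic form. Writing $\mathbf f=(f_0(X_i))_{i\le n}$, we obtain
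$$2\,\mathbb E\mathcal K\le2\mathsf t+\mathbf f^\top\tilde Q^{-1}\mathbf f.$$

Lemma 1(2) gives $\mathsf t\lesssim n\tau^2b^{2\nu}/\sigma^2=b^{-d}$. For the other term, we use the ridge regression identity (Wild et al., 2021, Section 5.2)
$$\mathbf f^\top\tilde Q^{-1}\mathbf f=\frac n{\sigma^2}\min_{g\in V}\big(\|f_0-g\|_n^2+\lambda\|g\|_H^2\big).$$
Take $g$ to be the $H$-orthogonal projection onto $V$ of the function $f_b$ from Appendix A.3. Then $\|g\|_H\le\|f_b\|_H\lesssim b^{\alpha-s}$. Lemma 1(2) and (16) give $\|f_0-g\|_n\lesssim b^\alpha$. The minimum is therefore $O(b^{2\alpha})$, which proves the claim. ∎
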